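\documentclass[10pt]{article}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{\textbf{When Does Autocorrelation Protect against Outliers?\\ Minimax Bias in Non-Linear Regression with Stationary Gaussian Errors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With independent normal errors, a proportion $\varepsilon$ of arbitrary outliers forces a bias of order $\varepsilon$ on every regression estimator. We study how this changes for stationary Gaussian errors with spectral density $f$. We consider identifiable non-linear regression models with a compact parameter space and a mean that is Lipschitz in the parameter and in the run order. Any $\varepsilon n$ responses may be replaced after the data have been seen. We bound the minimax bias from above and below for every $f$. The bounds agree, up to constant factors in their values and in $\varepsilon$, whenever $f(\lambda)$ is at least a constant multiple of its average over $(0,\lambda)$. This class contains all power laws and all non-decreasing spectra. The minimax bias is then governed by $\varepsilon\min_{\varepsilon\le w\le\pi}s(w)/w$, where $s(w)$ is the standard deviation of the part of the noise with frequencies below $w$. Within this class, it is of order $\varepsilon$ if $f(\lambda)\gtrsim|\lambda|$ and is $o(\varepsilon)$ otherwise. It is zero for some $\varepsilon>0$ exactly when $f$ vanishes near the origin. For $f(\lambda)\asymp|\lambda|^{2a}$ with $a\ge1/2$, the finite-sample minimax error with $1\le m\le cn$ outliers is of order $(m/n)^{a+1/2}$. We apply the results to estimation and testing in the Michaelis--Menten model.
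\end{abstract}

\section{Introduction}\label{intro}

Many laws of the experimental sciences are non-linear in their parameters. A standard example is the Michaelis--Menten (MM) equation of enzyme kinetics. It gives the velocity of a reaction at substrate concentration $x$ as
\begin{equation}\label{mm}
\mu(x,\beta)=\frac{\beta_1x}{\beta_2+x},
\end{equation}
where $\beta_1=V_{max}$ is the maximum velocity and $\beta_2=K_m$ is the Michaelis constant. Such parameters are estimated from a non-linear regression (NLR) model
\begin{equation}\label{nlr}
Y_j=\mu(x_j,\beta)+Z_j,\qquad j=1,\ldots,n,
\end{equation}
and the recorded responses often contain outliers.

Jana and Ghosh \cite{JG} developed robust estimators and tests for \eqref{nlr} from the density power divergence of Basu et al.~\cite{BHHJ}. Jana et al.~\cite{JRBG} then studied the breakdown point of this minimum density power divergence estimator (MDPDE). Both papers assume independent errors, and \cite{JG} names autocorrelated errors as a problem for future work. Dependence arises naturally in kinetics, where a velocity is often the difference of two successive readings.

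For independent normal errors the limit of robustness is well known. A proportion $\varepsilon$ of outliers causes an unavoidable bias of order $\varepsilon$ \cite{Huber,CGR}. Diakonikolas et al.~\cite{DGKPX} recently improved on this order in linear regression by exploiting unbounded covariates, for outliers at randomly chosen positions. They also showed that the order $\varepsilon$ returns when an adversary chooses the positions. For dependent errors, the classical literature gives the limiting distributions of robust estimators \cite{GR,Portnoy,Beran,SW} and their influence functionals \cite{Kunsch,MY}. Without outliers, the best accuracy for a mean is governed by the spectral density near the origin; see Adenstedt \cite{Adenstedt} and Ginovyan \cite{Ginovyan}. These results do not say how small the bias caused by outliers can be made by an estimator that exploits the correlation.

We answer this question, up to constants, for smooth identifiable NLR models and a large class of stationary Gaussian errors. Let $f$ be the spectral density of the errors, and put
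\begin{equation}\label{psi}
s(w)^2=\frac1\pi\int_0^wf(\lambda)\,d\lambda,\qquad
\Psi(x)=x\min_{x\le w\le\pi}\frac{s(w)}{w}.
\end{equation}
Suppose that $f(\lambda)$ is at least a constant multiple of its average over $(0,\lambda)$. Theorem \ref{main} shows that the minimax bias then lies between a constant multiple of $\Psi(c\varepsilon)$ and $\Psi(C\varepsilon)$, for small $\varepsilon$. Within this class, the order $\varepsilon$ can be improved exactly when $f(\lambda)/|\lambda|$ is not bounded away from zero. Differenced white noise gives the order $\varepsilon^{3/2}$. A spectral gap at the origin permits consistent estimation with a fixed positive proportion of arbitrary outliers.

The main difficulty is the lower bound. We construct two copies of the noise such that a smooth shift of one agrees with the other outside a small set of positions. The shift is written as a sum of wide bumps, and these are narrowed at random until they are spikes. Half of the bumps move at a time, while the other half cancel the effect at low frequencies. The construction loses no logarithmic factor, even at the boundary $f(\lambda)\asymp|\lambda|$.

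Several tools are borrowed. The use of Hamming couplings for lower bounds is standard \cite{ASZ,Hammami}. The random narrowing is in the spirit of Eldan's stochastic localization \cite{Eldan}, and we recall the splitting of a martingale into two Gaussian vectors from Eldan and Mikulincer \cite{EM}. The cancellation step is an iteration from irregular sampling theory \cite{FG}. Our upper bound uses a Nikolskii inequality for exponential sums \cite{BE,Erdelyi}. It is related to the recovery of band-limited signals from impulsive noise \cite{DS}.

Section \ref{est} introduces the estimator and states the main results. Section \ref{tests} treats hypothesis testing. Section \ref{mmsec} applies the theory to the MM model and the MDPDE, and Section \ref{concl} concludes. Background results are collected in Appendix \ref{appA}, and the proofs are in Appendix \ref{appB}.

\section{Robust parameter estimation under NLR models with dependent errors}\label{est}

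\subsection{The model and the minimax bias}

In \eqref{nlr}, let $x_j=x(j/n)$ for a fixed function $x$ on $[0,1]$, and let $\mu(\beta)\in\R^n$ be the vector of means. The parameter space $\Theta\subset\R^p$ is compact with non-empty interior. The errors form a centred stationary Gaussian sequence with
\[
E(Z_jZ_k)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\ii(j-k)\lambda}f(\lambda)\,d\lambda ,
\]
where $f\ge0$ is even, integrable and not almost everywhere zero. We write $\Sigma$ for the covariance matrix of $Z=(Z_1,\ldots,Z_n)^T$, and $|u|_0$ for the number of non-zero entries of a vector $u$.

We observe any vector $y$ with $|y-Y|_0\le m$. Both the positions and the values of the outliers may depend on $Y$. The worst-case error of an estimator is
\[
R_n(\widehat\beta,m)=\inf\Big\{r:\ \inf_{\beta\in\Theta}P_\beta\big(\|\widehat\beta(y)-\beta\|\le r\text{ whenever }|y-Y|_0\le m\big)\ge0.9\Big\}.
\]
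The event here is universally measurable when $\widehat\beta$ is Borel. Let $R_n(m)$ be the infimum over all Borel estimators, which may depend on $f$ and $m$. The \emph{minimax bias} is
\[
b(\varepsilon)=\limsup_{n\to\infty}R_n(\lfloor\varepsilon n\rfloor).
\]

\noindent\textbf{Conditions on the model.} There is $A\ge1$ such that, for all $\beta,\beta'\in\Theta$, the function $d(t)=\mu(x(t),\beta)-\mu(x(t),\beta')$ on $[0,1]$ satisfies

\smallskip
\noindent\textbf{(R1)} $\sup|d|+\operatorname{Lip}(d)\le A\|\beta-\beta'\|$;

\noindent\textbf{(R2)} $\sup|d|\ge\|\beta-\beta'\|/A$.

\smallskip
\noindent\textbf{Condition on the errors} (assumed only where stated).

\smallskip
\noindent\textbf{(R3)} There is $A_f<\infty$ such that $s(\lambda)^2\le A_f\lambda f(\lambda)$ for almost all $\lambda\in(0,\pi)$.

\smallskip
Condition (R3) holds with $A_f=1/\pi$ for every $f$ that is non-decreasing on $(0,\pi)$. It also holds when $f(\lambda)\asymp|\lambda|^{2a}$ on $[-\pi,\pi]$ for some $a>-1/2$. Hence it covers every stationary ARFIMA process whose moving average polynomial has no root on the unit circle other than $1$.

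\subsection{The proposed estimator}\label{defest}

For a sequence $u$, let $\widehat u(\lambda)=\sum_ju_je^{\ii j\lambda}$, and define
\[
\|u\|_w^2=\frac1{2\pi}\int_{-w}^{w}|\widehat u(\lambda)|^2d\lambda\le\|u\|_2^2 .
\]
The estimator has two tuning parameters: a bandwidth $w\in(0,\pi]$ and a noise level $s>s(w)$. With the constant $c_2=c_2(A)$ of Lemma \ref{sep}, put
\begin{equation}\label{F}
F(u)=\min_{V\in\R^n}\big\{\|u-V\|_w^2+\Lambda|V|_0\big\},\qquad \Lambda=\frac{4s^2}{c_2w}.
\end{equation}
Thus $F$ measures the low-frequency energy of a residual vector after outliers have been removed at price $\Lambda$ each. At $w=\pi$ it is the skipped loss $\sum_j\min(u_j^2,\Lambda)$; compare \cite{SO}.

Let $\mathcal D$ be the set of vectors $t\{\mu(\beta)-\mu(\beta')\}$, with $t\in\R$ and $\beta,\beta'\in\Theta$, whose Euclidean norm is at most $(6s+A\operatorname{diam}\Theta)\sqrt n$. We define $\widehat\beta_{w,s}$ as a measurable minimizer over $\Theta$ of the continuous function
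\begin{equation}\label{asym}
H(\beta)=\sup_{D\in\mathcal D}\big|F(y-\mu(\beta)+D)-F(y-\mu(\beta)-D)\big| .
\end{equation}
In words, we choose the parameter about which the loss is most nearly symmetric. The number of outliers is not used.

\subsection{Asymptotic properties}

Along with $\Psi$ in \eqref{psi}, define
\[
\Psi_*(x)=x\essinf_{x\le\lambda\le\pi}\{f(\lambda)/\lambda\}^{1/2},\qquad 0<x<\pi .
\]
Both $\Psi(x)/x$ and $\Psi_*(x)/x$ are non-decreasing.

\begin{theorem}\label{main}
Assume (R1)--(R2). There are constants $c,C>0$, depending only on $A$ and $\Theta$, such that the following hold for every $f$ and every $0<\varepsilon\le c$, with $m=\lfloor\varepsilon n\rfloor$.
\begin{enumerate}
\item[(i)] If $C\varepsilon\le w\le\pi$ and $s>s(w)$, then with probability tending to one, uniformly in $\beta$,
\[
\sup_{|y-Y|_0\le m}\|\widehat\beta_{w,s}(y)-\beta\|\le C\varepsilon s/w .
\]
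\item[(ii)] We have
\[
\min\{c,\Psi_*(c\varepsilon)\}\le\liminf_{n\to\infty}R_n(m)\le b(\varepsilon)\le\Psi(C\varepsilon).
\]
\item[(iii)] If (R3) also holds, then
\[
\min\{c,A_f^{-1/2}\Psi(c\varepsilon)\}\le b(\varepsilon)\le\Psi(C\varepsilon).
\]
\end{enumerate}
\end{theorem}

\begin{cor}\label{cor}
Assume (R1)--(R3). The order statements below refer to $\varepsilon\to0$.
\begin{enumerate}
\item[(i)] If $f(\lambda)/|\lambda|$ is essentially bounded away from zero, then $b(\varepsilon)\asymp\varepsilon$. Otherwise $b(\varepsilon)=o(\varepsilon)$.
\item[(ii)] $b(\varepsilon)=0$ for some $\varepsilon>0$ if and only if $f=0$ almost everywhere near the origin.
\item[(iii)] If $f(\lambda)\asymp|\lambda|^{2a}$ with $a>-1/2$, then $b(\varepsilon)\asymp\varepsilon^{\max(1,\,a+1/2)}$.
\item[(iv)] If $f(\lambda)=\exp(-|\lambda|^{-q})$ with $q>0$, then $\log\{1/b(\varepsilon)\}\asymp\varepsilon^{-q}$.
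\end{enumerate}
\end{cor}

\begin{remark}
The threshold differs from the one for clean data. Without outliers, every $a>0$ improves the rate for a mean, to $n^{-a-1/2}$ \cite{Adenstedt}. The order of the bias improves only for $a>1/2$.
\end{remark}

\begin{remark}
At $a=1/2$ the function $1/f$ is not integrable. By Kolmogorov's interpolation theorem, each $Z_j$ is then determined by the rest of the infinite sequence, so a single outlier at a known position can be corrected exactly. The minimax bias is nevertheless of order $\varepsilon$, because the positions are unknown. The same spectral boundary appears in the rigidity theory of point processes \cite{GL}.
\end{remark}

\subsection{Finite-sample rates}

For power laws at and beyond the boundary, the order of the error can be given for every number of outliers up to a fixed proportion.

\begin{theorem}\label{finite}
Assume (R1)--(R2), and let $f(\lambda)\asymp|\lambda|^{2a}$ on $[-\pi,\pi]$ with $a\ge1/2$. There are $c,C>0$, depending only on $A$, $\Theta$ and $f$, such that
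\[
c\,(m/n)^{a+1/2}\le R_n(m)\le C\,(m/n)^{a+1/2}\qquad\text{for all }1\le m\le cn .
\]
\end{theorem}

Here the upper bound is attained by a simpler estimator, built from medians of weighted means of consecutive residuals. Median-of-means estimators for NLR models were studied by Liu et al.~\cite{Liu}, with randomly formed groups. Our groups are consecutive, so that the errors cancel within them.

\section{Robust tests of hypotheses}\label{tests}

Consider $H_0:\beta\in\Theta_0$ against $H_1:\beta\in\Theta_1$. For a Borel test $\phi:\R^n\to\{0,1\}$, define
\[
e_n(\phi,m)=\sup_{\beta\in\Theta_0}P_\beta\Big(\max_{|y-Y|_0\le m}\phi(y)=1\Big)+\sup_{\beta\in\Theta_1}P_\beta\Big(\min_{|y-Y|_0\le m}\phi(y)=0\Big).
\]
A test that ignores the data has $e_n=1$.

\begin{theorem}\label{test}
Assume (R1)--(R2). The constants of Theorem \ref{main} can be chosen so that the following hold for every $f$.
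\begin{enumerate}
\item[(i)] Let $15\le m\le n$. If some $\beta\in\Theta_0$ and $\beta'\in\Theta_1$ satisfy $\|\beta-\beta'\|\le\Psi_*(cm/n)$, then every test has $e_n(\phi,m)\ge1-m^{-1/2}$.
\item[(ii)] If $0<\varepsilon\le c$ and $\operatorname{dist}(\Theta_0,\Theta_1)>2\Psi(C\varepsilon)$, there are tests with $e_n(\phi_n,\lfloor\varepsilon n\rfloor)\to0$.
\end{enumerate}
\end{theorem}

\section{Application to the Michaelis--Menten model}\label{mmsec}

\subsection{Verification of the conditions}

Let $\mu$ be given by \eqref{mm}, with $\Theta=[V_0,V_1]\times[0,K_1]$, where $0<V_0<V_1$ and $K_1>0$. Let $x(t)$ be positive, Lipschitz and non-constant. Then
\[
\mu(x,\beta)-\mu(x,\beta')=\frac{x(g_1x+g_0)}{(\beta_2+x)(\beta_2'+x)},\qquad
g_1=\beta_1-\beta_1',\quad g_0=\beta_1(\beta_2'-\beta_2)+\beta_2g_1 .
\]
Since $\beta_1\ge V_0$, we have $|g_0|+|g_1|\asymp\|\beta-\beta'\|$. This gives (R1). Evaluating at two distinct concentrations gives (R2).

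\subsection{Velocities obtained by differencing}

Suppose that the accumulated product is read at equal time steps while the concentration is controlled, and that $Y_j$ is the difference of successive readings. A jump of the baseline then produces one outlier, and an isolated faulty reading produces two.

If the reading errors are independent with variance $\tau^2$, then $f(\lambda)=4\tau^2\sin^2(\lambda/2)$. By Theorem \ref{finite}, the minimax error for $(V_{max},K_m)$ is of order $(m/n)^{3/2}$. If the readings carry flicker noise, with spectrum of order $1/|\lambda|$, then $f(\lambda)\asymp|\lambda|$ and the order is $m/n$.

Since the constants of Theorem \ref{main} do not depend on $f$, intermediate cases are covered as well. Add to the independent reading errors a random-walk drift with step variance $\kappa^2$, where $0\le\kappa\le\tau\le1$. Then $f$ is increasing and $s(w)/w\asymp\tau w^{1/2}+\kappa w^{-1/2}$. Hence, for small $\varepsilon$ and uniformly in $\kappa$ and $\tau$,
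\[
b(\varepsilon)\asymp\sqrt{\tau\kappa}\;\varepsilon+\tau\varepsilon^{3/2}.
\]

Jana and Ghosh \cite{JG} test the validity of the MM model through $H_0:\beta_2=0$. Theorem \ref{test} gives the resolution of this problem against $H_1:\beta_2\ge k$, where $0<k\le K_1$. Both error probabilities can be made to vanish if $k>2\Psi(C\varepsilon)$. No test is asymptotically better than ignoring the data if $k\le\Psi_*(c\varepsilon/2)$.

\subsection{Comparison with the MDPDE}

Fix $\alpha>0$ and $0<\sigma_1\le\sigma_2<\infty$. Let $(\widehat\beta_\alpha,\widehat\sigma_\alpha)$ minimize the objective function of \cite{JG},
\[
\sigma^{-\alpha}\Big[\frac1{\sqrt{1+\alpha}}-\frac{1+\alpha}{\alpha n}\sum_{j=1}^n\exp\Big\{-\frac{\alpha(y_j-\mu(x_j,\beta))^2}{2\sigma^2}\Big\}\Big],
\]
over $\Theta\times[\sigma_1,\sigma_2]$. This estimator makes no use of the correlation.

\begin{prop}\label{dpd}
In the MM model above and for every $f$, there are $c',C'>0$ such that, for all sufficiently small $\varepsilon>0$,
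\[
c'\varepsilon\le R_n(\widehat\beta_\alpha,\lfloor\varepsilon n\rfloor)\le C'\varepsilon\qquad\text{for all large }n .
\]
\end{prop}

By Corollary \ref{cor}(i), under (R3) this MDPDE has the optimal order of bias if and only if $f(\lambda)\gtrsim|\lambda|$. So it is optimal in order for invertible ARMA errors, long memory and differenced flicker noise. It is not optimal in order for differenced white noise.

\section{Concluding remarks}\label{concl}

Under (R1)--(R3), the minimax bias depends on the correlation, up to constants, only through the function $\Psi$. Correlation changes its order only when the spectrum falls below every multiple of $|\lambda|$.

Several questions remain open. We have not identified sharp constants, including the exact proportion of outliers that a given spectral gap can absorb. Our two bounds need not agree when (R3) fails, for example when $f$ vanishes at a non-zero frequency. The estimator \eqref{asym} needs an upper bound on $s(w)$, and we do not claim that it can be computed quickly. Finally, the lower bounds use outliers that depend on the errors, and they do not address outliers generated independently of the errors.

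\appendix

\section{Some background results}\label{appA}

We use $u^T\Sigma u=(2\pi)^{-1}\int|\widehat u|^2f$ throughout. Since $|\widehat u|^2\le n\|u\|_2^2$, we have $\|\Sigma\|\le t+n(2\pi)^{-1}\int_{\{f>t\}}f$ for every $t>0$. Together with the Gaussian Poincar\'e inequality for locally Lipschitz $g$, this gives
\begin{equation}\label{poinc}
\operatorname{Var}g(Z)\le\|\Sigma\|\,E\|\nabla g(Z)\|_2^2,\qquad\|\Sigma\|=o(n).
\end{equation}
The next two lemmas are versions of known facts; see \cite{EM} and \cite{BE,Erdelyi}, respectively. We include their short proofs.

\begin{lemma}\label{split}
Let $\xi^1,\ldots,\xi^N$ be independent standard Gaussian vectors. Let $\Gamma_k=\Gamma_k(\xi^1,\ldots,\xi^k)\in\R^n$ be continuously differentiable in $\xi^k$, with conditional mean zero given $\xi^1,\ldots,\xi^{k-1}$. Suppose that there are non-random matrices $\Sigma_k$ with $\sum_k\Sigma_k\preceq4\Sigma$ and
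\[
\|\nabla_{\xi^k}(u^T\Gamma_k)\|_2^2\le u^T\Sigma_ku\qquad\text{for all }u\in\R^n .
\]
Then, on an enlarged probability space, $\sum_k\Gamma_k=Z'-Z$, where $Z$ and $Z'$ each have law $\mathcal N(0,\Sigma)$.
\end{lemma}

\begin{proof}
Realize $\xi^k$ as the increment of a Brownian motion over $[k-1,k]$. By the Clark--Ocone formula, $\Gamma_k=\int_{k-1}^kH_t\,dB_t$, where $H_t$ is the conditional expectation at time $t$ of the Jacobian of $\Gamma_k$ in $\xi^k$. Jensen's inequality gives $H_tH_t^T\preceq\Sigma_k$. So $M=\sum_k\Gamma_k$ is the final value of a continuous martingale whose total quadratic variation satisfies $Q\preceq4\Sigma$ almost surely.

Put $W=(4\Sigma-Q)^{1/2}\xi$, with $\xi$ an independent standard Gaussian vector. Then
\[
Ee^{\ii u^T(M\pm W)}=e^{-2u^T\Sigma u}\,Ee^{\ii u^TM+u^TQu/2}=e^{-2u^T\Sigma u},
\]
because the exponential martingale is bounded. Take $Z'=(M+W)/2$ and $Z=-(M-W)/2$.
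\end{proof}

\begin{lemma}\label{nik}
For $V\in\R^n$, $0<w\le\pi$ and $|\lambda|\le w/2$, we have $|\widehat V(\lambda)|^2\le4\pi w^{-1}|V|_0\|V\|_w^2$.
\end{lemma}

\begin{proof}
The functions $\lambda\mapsto e^{\ii j\lambda}$ with $V_j\ne0$ span a translation-invariant space of dimension $k=|V|_0$. Let $e_1,\ldots,e_k$ be a basis that is orthonormal on $I=[-w/4,w/4]$. Since $\int_I\sum_l|e_l|^2=k$, some $t_0\in I$ has $\sum_l|e_l(t_0)|^2\le2k/w$. Hence $|g(t_0)|^2\le(2k/w)\int_I|g|^2$ for every $g$ in the space. Apply this to $g=\widehat V(\cdot+\lambda-t_0)$, and note that $I+\lambda-t_0\subset[-w,w]$.
\end{proof}

\section{Proof of theorems}\label{appB}

\subsection{The coupling}

\begin{prop}\label{couple}
There are absolute constants $c_0,c_1\in(0,1/2)$ with the following property. Let $L\le n$ be a power of two, put $\rho=c_0/L$, and suppose that $f(\lambda)\ge h^2|\lambda|$ for almost all $\rho\le|\lambda|\le\pi$, where $h>0$. Let $\Delta\in\R^n$ satisfy
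\[
|\Delta_j|\le\delta,\qquad|\Delta_{j+1}-\Delta_j|\le\delta/n,\qquad\delta\le c_1h/L .
\]
Then there is a non-random $\nu\in\R^n$ with $(\Delta-\nu)^T\Sigma^{-1}(\Delta-\nu)\le L/(2n)$, and there are random vectors $Z,Z'$, each with law $\mathcal N(0,\Sigma)$, such that
\[
|Z+\nu-Z'|_0\le3(n/L+5)\quad\text{almost surely.}
\]
\end{prop}

\begin{proof}
In this proof $C$ denotes absolute constants, and sequences are indexed by $\Z$. Call $v\in\ell^2$ \emph{high-pass} if $\widehat v=0$ almost everywhere on $(-\rho,\rho)$. Let $\Pi$ be the orthogonal projection onto the high-pass sequences. We extend vectors $u\in\R^n$ by zero. The assumption on $f$ gives
\begin{equation}\label{energy}
u^T\Sigma u\ge\frac{h^2}{2\pi}\int_{-\pi}^{\pi}|\lambda|\,|\widehat{\Pi u}(\lambda)|^2d\lambda\ge h^2\rho\|\Pi u\|_2^2 .
\end{equation}

\emph{Step 1: bumps.}
Let $\chi_\ell$ be the uniform density on $[-\ell/2,\ell/2]$. Define $p_1=\chi_1*\chi_1*\chi_1$ and $p_{2\ell}=\chi_\ell*p_\ell$ for $\ell=1,2,4,\ldots$. Each $p_\ell$ is continuously differentiable and vanishes outside $(-\ell/2-1,\ell/2+1)$. For all real $x$, and for $U$ uniform on $[-1/2,1/2]$,
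\begin{equation}\label{bump}
0\le p_\ell\le\frac2\ell,\qquad|p_\ell'|\le\frac8{\ell^2},\qquad\sum_{j\in\Z}p_\ell(j-x)=1,\qquad Ep_\ell(x-\ell U)=p_{2\ell}(x).
\end{equation}
The two bounds come from the widest and the two widest factors of $p_\ell$. The sum is one because $\chi_1$ is a factor.

A \emph{configuration} assigns to each $b\in\Z$ an amplitude $a_b$, a dyadic scale $\ell_b\le2L$ and a centre $z_b\in\R$. We require $a\in\ell^2$ and $|z_b-bL|\le L-\ell_b/2$. The $b$th bump is the probability sequence $\pi_b=p_{\ell_b}(\cdot-z_b)$, and the \emph{value} of the configuration is $\sum_ba_b\pi_b$. The bump $\pi_b$ is supported within distance $2L$ of $bL$, so each site lies in at most five supports.

\emph{Step 2: cancelling low frequencies.}
Fix a real even Schwartz function $k_0$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $K$ be convolution on $\Z$ with $k(j)=\rho k_0(\rho j)$. By Poisson summation, $\widehat{Kv}=\widehat v$ on $(-\rho,\rho)$. Also $K$ has norm at most $C$ on $\ell^2$ and on $\ell^\infty$.

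Suppose that each sequence $g_b$ has sum zero and $\ell^1$ norm at most $\gamma_b$. Suppose also that it is supported within $2L$ of $bL$, on a set of diameter at most $d$. Since $|k'(x)|\le C\rho^2(1+\rho|x|)^{-2}$ and $\rho L\le1$,
\[
\Big|\Big(K\sum_bg_b\Big)_j\Big|\le Cd\rho^2\sum_b\gamma_b(1+\rho|j-bL|)^{-2}.
\]
The kernel $(1+\rho|j-bL|)^{-2}$ has sum at most $C/(\rho L)$ over $b$ and at most $C/\rho$ over $j$. Using the Schur test for the second inequality, we obtain
\begin{equation}\label{star}
\Big\|K\sum_bg_b\Big\|_\infty\le\frac{Cd\rho}{L}\|\gamma\|_\infty,\qquad
\Big\|K\sum_bg_b\Big\|_2\le\frac{Cd\rho}{\sqrt L}\|\gamma\|_2 .
\end{equation}
These constants do not depend on $c_0$.

Now fix a configuration and a parity, even or odd. For $b$ of this parity, the intervals $J_b=[bL-L,bL+L)$ partition $\Z$. With $b$ running over this parity, define
\[
(Sv)_b=\sum_{j\in J_b}v_j,\qquad T\theta=\sum_b\theta_b\pi_b .
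\]
Apply \eqref{star} to $g_b=v1_{J_b}-(Sv)_b\pi_b$, with $d=4L$ and $\gamma_b=2\sum_{J_b}|v_j|$. It shows that $K(I-TS)$ has norm at most $C\rho L=Cc_0$ on both $\ell^2$ and $\ell^\infty$. We fix $c_0$ so that this is at most $1/2$, and define
\[
\mathcal C=S\{I-K(I-TS)\}^{-1}K .
\]

For $G\in\ell^2$, the sequence $v=\{I-K(I-TS)\}^{-1}KG$ satisfies $v=KG+K(v-TSv)$. Taking Fourier transforms on $(-\rho,\rho)$ shows that
\begin{equation}\label{hp}
G-T\mathcal CG\ \text{ is high-pass.}
\end{equation}
The norm of $S$ is at most $2L$ on $\ell^\infty$ and at most $\sqrt{2L}$ on $\ell^2$. If all bumps of the chosen parity have scale at least $\ell$, then $\|T\theta\|_2^2\le(10/\ell)\|\theta\|_2^2$. In that case
\begin{equation}\label{cb}
\|\mathcal CG\|_\infty\le4L\|KG\|_\infty,\qquad\|T\mathcal CG\|_2\le C\sqrt{L/\ell}\,\|KG\|_2 .
\end{equation}

\emph{Step 3: the initial configuration.}
Extend $\Delta$ to $\Z$ by letting it decay linearly to zero over $n$ sites on each side. The two bounds on $\Delta$ continue to hold. Start from $\ell_b=2L$, $z_b=bL$ and $a_b=L\Delta_{bL}$, and let $r=\Delta-\sum_ba_b\pi_b$.

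Since $\chi_L$ is a factor of $p_{2L}$, we have $\sum_bp_{2L}(j-bL)=1/L$. Hence $|r_j|\le2L\delta/n$. Moreover $r$ has at most $7n$ non-zero entries, so $\|r\|_2^2\le CL^2\delta^2/n$.

Using the even parity, add $\mathcal Cr$ to the even amplitudes. Let $\nu$ be the value of the resulting configuration; we use the same letter for its restriction to $\{1,\ldots,n\}$. By \eqref{hp} and \eqref{cb}, its amplitudes are at most $CL\delta$ in absolute value, and $\Delta-\nu=r-T\mathcal Cr$ is high-pass with norm at most $C\|r\|_2$. By \eqref{energy}, for $u\in\R^n$,
\[
\langle u,\Delta-\nu\rangle^2\le C\|\Pi u\|_2^2\frac{L^2\delta^2}n\le\frac{Cc_1^2}{c_0}\,\frac Ln\,u^T\Sigma u .
\]
For small $c_1$, this gives the first assertion.

\emph{Step 4: random narrowing.}
Let $\mathcal B=\{b:-2L\le bL\le n+2L\}$. This set has at most $n/L+5$ elements, and bumps with $b\notin\mathcal B$ vanish on $\{1,\ldots,n\}$.

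For $\ell=L,L/2,\ldots,1$ in turn, we make two moves. In the first, the even bumps in $\mathcal B$ are the \emph{movers}, and all odd bumps are the \emph{compensators}. In the second, the parities are exchanged. Before each move, the movers have scale $2\ell$ and the compensators have scale at least $\ell$. Let $T$ and $\mathcal C$ be the operators built from the current compensators. They depend only on earlier moves.

In a move, draw independent standard normal variables $\xi_b$ for the movers. Give mover $b$ the scale $\ell$ and the centre $z_b'=z_b+\ell\{\Phi(\xi_b)-1/2\}$, where $\Phi$ is the normal distribution function. Then $|z_b'-bL|\le L-\ell/2$, as required. This changes the value of the configuration by
\[
G=\sum_{\text{movers}}a_b\{p_\ell(\cdot-z_b')-p_{2\ell}(\cdot-z_b)\}.
\]
Next subtract $\mathcal CG$ from the amplitudes of the compensators. The total change of value is
\[
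\Gamma=G-T\mathcal CG .
\]
It is high-pass by \eqref{hp}. By \eqref{bump}, it has conditional mean zero given the earlier moves.

Apply \eqref{star} to $G$ with $d=4\ell$, and then \eqref{cb}. This gives $\|\mathcal CG\|_\infty\le C\rho\ell\|a\|_\infty$. So a move multiplies $\|a\|_\infty$ by at most $1+C\rho\ell$. The sum of $\rho\ell$ over all moves is at most $4c_0$. Therefore, for every outcome, all amplitudes are at all times bounded by $\bar a=CL\delta$.

After the last move, every bump in $\mathcal B$ has scale $1$ and occupies at most three sites. Thus the final value $\nu+\sum\Gamma$ has at most $3(n/L+5)$ non-zero entries in $\{1,\ldots,n\}$.

\emph{Step 5: the moves can be hidden in the noise.}
We check the condition of Lemma \ref{split} for the restrictions of the increments $\Gamma$ to $\{1,\ldots,n\}$. Fix $u\in\R^n$ and put $v=\Pi u$. Since $\Gamma$ is high-pass,
\[
\langle u,\Gamma\rangle=\langle v,G\rangle-\langle v,T\mathcal CG\rangle .
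\]
The derivative of $G$ with respect to $\xi$, in the direction of a unit vector $\eta$, is
\[
\dot G=-\sum_{\text{movers}}\eta_ba_b\Phi'(\xi_b)\,q_b,\qquad q_b=\ell\,p_\ell'(\cdot-z_b').
\]
By \eqref{bump}, $q_b$ has sum zero and entries bounded by $8/\ell$. It is supported on an interval $I_b$ of at most $3\ell$ sites, lying within $2L$ of $bL$.

Subtract from $v$ its average over $I_b$ and apply the Cauchy--Schwarz inequality. This gives
\[
\langle v,q_b\rangle^2\le32\,\ell^{-2}\sum_{j,k\in I_b}(v_j-v_k)^2 .
\]
Since the intervals $I_b$ overlap at most five times,
\[
\langle v,\dot G\rangle^2\le C\bar a^2\mathcal E_\ell(v),\qquad\mathcal E_\ell(v)=\ell^{-2}\sum_{|j-k|\le3\ell}(v_j-v_k)^2 .
\]
For the second term, \eqref{star} with $d=3\ell$ and $\gamma_b=C\bar a|\eta_b|$ gives $\|K\dot G\|_2\le C\bar a\ell\rho/\sqrt L$. Then \eqref{cb} gives $\|T\mathcal C\dot G\|_2\le C\bar a\rho\sqrt\ell$. Hence
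\[
\|\nabla_\xi\langle u,\Gamma\rangle\|_2^2\le C\bar a^2\{\mathcal E_\ell(\Pi u)+\rho^2\ell\|\Pi u\|_2^2\}.
\]
The right side is a non-random quadratic form in $u$.

It remains to sum over the moves. The identity $\sum_{k\ne0}|1-e^{\ii k\lambda}|^2/k^2=2\pi|\lambda|-\lambda^2$ on $[-\pi,\pi]$ gives
\[
\sum_{\ell\ \text{dyadic}}\mathcal E_\ell(v)\le C\sum_{j\ne k}\frac{(v_j-v_k)^2}{(j-k)^2}\le C\int_{-\pi}^{\pi}|\lambda|\,|\widehat v(\lambda)|^2d\lambda .
\]
Also $\sum_{\ell\le L}\rho^2\ell\le\rho$, the sum being over dyadic $\ell$. By \eqref{energy}, the sum of all the quadratic forms is at most $C\bar a^2h^{-2}u^T\Sigma u\le Cc_1^2u^T\Sigma u$.

For small $c_1$, Lemma \ref{split} applies and gives $\sum\Gamma=Z'-Z$ on $\{1,\ldots,n\}$. Exchanging the names of $Z$ and $Z'$, we find that $Z+\nu-Z'$ is the final value from Step 4.
\end{proof}

\subsection{Proof of Theorem \ref{test}(i)}

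The case $\beta=\beta'$ is trivial, so assume $\Psi_*(cm/n)>0$. Let $L$ be the power of two in $[3n/m,6n/m)$, and take $c\le\min\{c_0/6,\,c_1/(6A)\}$. Then $L\le n$ and $\rho=c_0/L\ge cm/n$. Put
\[
h=\essinf_{\rho\le\lambda\le\pi}\{f(\lambda)/\lambda\}^{1/2},\qquad\Delta=\mu(\beta')-\mu(\beta),\qquad\delta=A\|\beta-\beta'\| .
\]
We have $\delta\le Ac(m/n)h\le c_1h/L$. By (R1), Proposition \ref{couple} applies.

The vectors $Y=\mu(\beta)+Z'$ and $Y^\circ=\mu(\beta)+\nu+Z$ differ in at most $m+15\le2m$ positions. So some $y$ differs from each of them in at most $m$ positions. Either $\phi(y)=1$, and the first error event occurs at $Y$, or $\phi(y)=0$, and the second occurs at $Y^\circ$. The probabilities of these two events therefore add to at least one.

The law of $Y$ is $P_\beta$. By Pinsker's inequality, the law of $Y^\circ$ is within total variation distance $\frac12\{L/(2n)\}^{1/2}<m^{-1/2}$ of $P_{\beta'}$. \qed

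\subsection{Proof of Theorem \ref{main}, Theorem \ref{test}(ii) and Corollary \ref{cor}}

For $\beta\neq\beta'$, Conditions (R1)--(R2) imply that
\begin{equation}\label{interval}
d\text{ has constant sign and }|d|\ge\frac{\|\beta-\beta'\|}{2A}\text{ on a closed interval of length }\frac1{2A^2}.
\end{equation}
We first show that a difference of means cannot be imitated at low frequencies by a sparse vector.

\begin{lemma}\label{sep}
There is $c_2>0$, depending only on $A$, such that the following holds when $nw\ge1/c_2$. For $\Delta=\mu(\beta)-\mu(\beta')$, $t\in\R$ and $|V|_0\le c_2nw$,
\[
\|\Delta\|_2\ge\frac{\sqrt n\,\|\beta-\beta'\|}{4A^2},\qquad\|t\Delta-V\|_w\ge\tfrac12\|t\Delta\|_2 .
\]
\end{lemma}

\begin{proof}
Put $Q=1600\pi A^6$ and $c_2=1/(64Q)$. Then $n\ge4A^2$, so the interval in \eqref{interval} contains at least $n/(4A^2)$ of the points $j/n$. This gives the first inequality.

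For the second, we may take $t=1$. Put $\delta=\|\Delta\|_2/\sqrt n$, so that $\sup|d|+\operatorname{Lip}(d)\le4A^3\delta$. Summation by parts gives $|\widehat\Delta(\lambda)|\le4\pi A^3\delta/|\lambda|$. Hence the frequencies $|\lambda|>Q/n$ contribute at most $n\delta^2/100$ to $\|\Delta\|_2^2$, and $\|\Delta\|_{Q/n}\ge0.99\|\Delta\|_2$.

Since $Q/n\le w/2$, Lemma \ref{nik} gives
\[
\|V\|_{Q/n}^2\le\frac{4Q|V|_0}{nw}\|V\|_w^2\le\frac1{16}\|V\|_w^2 .
\]
Therefore
\[
\|\Delta-V\|_w\ge\|\Delta\|_{Q/n}-\|V\|_{Q/n}\ge0.99\|\Delta\|_2-\tfrac14\big(\|\Delta\|_2+\|\Delta-V\|_w\big),
\]
and the claim follows on rearranging.
\end{proof}

\noindent\emph{Proof of Theorem \ref{main}(i).}
The function $F$ in \eqref{F} is even, and $F(u)\le\|u\|_w^2$. Directly from its definition,
\begin{equation}\label{Flip}
|F(u)-F(u')|\le\Lambda|u-u'|_0,\qquad\big|\sqrt{F(u)}-\sqrt{F(u')}\big|\le\|u-u'\|_2 .
\end{equation}
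We need two facts about the noise:
\begin{equation}\label{facts}
P(\|Z\|_w\le s\sqrt n)\to1,\qquad\zeta_n:=\sup_{D\in\mathcal D}|F(Z+D)-F(Z-D)|=o_P(n).
\end{equation}

For the first, $E|\widehat Z(\lambda)|^2/n$ is a Fej\'er mean of $f$, so it converges to $f$ in $L^1$. Hence $E\|Z\|_w^2/n\to s(w)^2<s^2$. Also $\operatorname{Var}\|Z\|_w=o(n)$ by \eqref{poinc}.

For the second, each difference $F(Z+D)-F(Z-D)$ has mean zero, since $F$ is even and $Z$ is symmetric. By \eqref{poinc} and \eqref{Flip},
\[
\operatorname{Var}F(Z\pm D)\le4\|\Sigma\|\,E\|Z\pm D\|_2^2=o(n^2)
\]
uniformly on $\mathcal D$. By (R1) and Lemma \ref{sep}, the members of $\mathcal D$ are samples of a uniformly bounded and uniformly Lipschitz family of functions. For each $t>0$, the set $\mathcal D$ therefore has a Euclidean $t\sqrt n$-net whose size is bounded in $n$. Chebyshev's inequality on the net, together with the second bound in \eqref{Flip}, proves \eqref{facts}.

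Let $\varepsilon\le c_2w/32$, so that $\Lambda m\le s^2n/8$. Put $\eta=2\Lambda m+\zeta_n$. We work on the event that $\|Z\|_w\le s\sqrt n$ and $\eta\le s^2n/2$. Its probability tends to one and does not depend on the true value $\beta$.

Take any $y$ with $|y-Y|_0\le m$. Define
\[
r=y-\mu(\beta),\quad\Delta=\mu(\beta)-\mu(\widehat\beta_{w,s}),\quad\delta=\|\Delta\|_2/\sqrt n,\quad g(t)=F(r+t\Delta).
\]
We may assume $\delta>0$. By \eqref{Flip}, $H(\widehat\beta_{w,s})\le H(\beta)\le\eta$. So, whenever $t\Delta\in\mathcal D$,
\[
|g(t)-g(-t)|\le\eta,\qquad|g(1+t)-g(1-t)|\le\eta .
\]
Let $k=\lceil3s/\delta\rceil$. Then $t\Delta\in\mathcal D$ for $0\le t\le2k-1$, because $(2k-1)\delta\le6s+\delta$. Composing the two reflections gives $g(t+2)-g(t)\le2\eta$ for $0\le t\le2k-2$. Hence
\[
g(2k)-g(0)\le2k\eta .
\]

On the other hand, $\|2k\Delta\|_2\ge6s\sqrt n$. If $|V|_0\le c_2nw$, Lemma \ref{sep} gives $\|Z+2k\Delta-V\|_w\ge2s\sqrt n$. Otherwise $\Lambda|V|_0\ge4s^2n$. So $F(Z+2k\Delta)\ge4s^2n$, whereas $F(Z)\le s^2n$. By \eqref{Flip},
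\[
g(2k)-g(0)\ge3s^2n-2\Lambda m\ge2s^2n .
\]
Thus $k\ge s^2n/\eta\ge2$. This implies $k\le6s/\delta$, and therefore $\delta\le6\eta/(sn)$. By Lemma \ref{sep},
\[
\|\widehat\beta_{w,s}-\beta\|\le4A^2\delta\le\frac{192A^2}{c_2}\,\frac{\varepsilon s}{w}+o_P(1),
\]
uniformly in $y$ and $\beta$. Take $C=200A^2/c_2$ and $c<\pi/C$. \qed

\medskip
\noindent\emph{Proof of Theorem \ref{main}(ii)--(iii).}
The upper bound follows from (i), by letting $s\downarrow s(w)$ and minimizing over $w$.

For the lower bound, let $r_0>0$ be the length of a segment in $\Theta$. For $15\le m\le n$, choose $\beta,\beta'$ at distance $d_0=\min\{r_0,\Psi_*(cm/n)\}$. Suppose that an estimator had $R_n(\widehat\beta,m)<d_0/2$. Choosing whichever of $\beta,\beta'$ is nearer to $\widehat\beta$ would give a test with $e_n\le0.2$. This contradicts Theorem \ref{test}(i). Hence
\begin{equation}\label{low}
R_n(m)\ge\tfrac12\min\{r_0,\Psi_*(cm/n)\}.
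\end{equation}
For large $n$ we have $m/n\ge\varepsilon/2$, and $\Psi_*(x)/2\ge\Psi_*(x/2)$. Part (ii) follows after decreasing $c$.

Under (R3) we have $\Psi_*\ge A_f^{-1/2}\Psi$, which gives (iii). \qed

\medskip
\noindent\emph{Proof of Theorem \ref{test}(ii).}
Choose $w\in[C\varepsilon,\pi]$ and $s>s(w)$ with $2C\varepsilon s/w<\operatorname{dist}(\Theta_0,\Theta_1)$. Select the hypothesis nearer to $\widehat\beta_{w,s}$, and apply Theorem \ref{main}(i). \qed

\medskip
\noindent\emph{Proof of Corollary \ref{cor}.}
We always have $\Psi(x)\le xs(\pi)/\pi$. If $f(\lambda)\gtrsim|\lambda|$, then $\Psi_*(x)\gtrsim x$. Otherwise (R3) gives $\inf_ws(w)/w=0$, so $\Psi(x)=o(x)$. This proves (i).

Since $s$ is continuous and non-decreasing, $\Psi(x)=0$ exactly when $s(x)=0$. As $b$ is non-decreasing, this proves (ii).

In (iii), $s(w)/w\asymp w^{a-1/2}$. In (iv), $wf(w/2)/2\le\pi s(w)^2\le wf(w)$. In both cases the claim follows from Theorem \ref{main}(iii). \qed

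\subsection{Proof of Theorem \ref{finite}}

\emph{Lower bound.} Here $\Psi_*(x)\asymp x^{a+1/2}$, so \eqref{low} covers $m\ge15$.

For smaller $m$, we use clean data. Since $|\widehat u|^2\le n\|u\|_2^2$, the band $|\lambda|\le1/n$ carries at most a fraction $1/\pi$ of $\|u\|_2^2$. Hence $\Sigma\succeq cn^{-2a}I$. By (R1), the Kullback--Leibler divergence between $P_\beta$ and $P_{\beta'}$ is at most $Cn^{2a+1}\|\beta-\beta'\|^2$. Pinsker's inequality then gives $R_n(m)\ge R_n(0)\ge cn^{-a-1/2}$.

\emph{Upper bound.} Divide $(0,1]$ into $J=\lceil4A^2\rceil$ equal windows. The interval in \eqref{interval} contains one of them. Among the indices $j$ with $j/n$ in a given window, choose $8m$ disjoint blocks of $L=\lfloor n/(16Jm)\rfloor$ consecutive indices. This is possible, with $L\asymp n/m$, when $m\le n/(16J)$.

Fix an integer $k>a+1/2$. On each block, use as weights $\omega$ the $k$-fold convolution of the uniform distribution on $\lceil L/k\rceil$ consecutive points. These weights occupy at most $L$ sites, and $|\widehat\omega(\lambda)|\le C(1+L|\lambda|)^{-k}$ on $[-\pi,\pi]$. So each weighted block mean of $Z$ has variance at most $CL^{-2a-1}$.

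Let $M_l(u)$ be the median of the $8m$ weighted block means of $u$ in window $l$. Define $\widetilde\beta$ as a minimizer of $\max_l|M_l(y-\mu(\beta))|$ over $\Theta$.

Put $t=C_1L^{-a-1/2}$, with $C_1$ large. By the inequalities of Chebyshev and Markov, with probability at least $0.9$ every window has at most $2m$ blocks on which the mean of $Z$ exceeds $t$ in absolute value. The outliers affect at most $m$ further blocks. Hence, at the true $\beta$, we have $|M_l(y-\mu(\beta))|\le t$ for all $l$ and all admissible $y$. The same bound then holds at $\widetilde\beta$.

Each $M_l$ is non-decreasing in every coordinate and commutes with the addition of a constant. On the window supplied by \eqref{interval}, its values at $y-\mu(\beta)$ and $y-\mu(\widetilde\beta)$ therefore differ by at least $\|\widetilde\beta-\beta\|/(2A)$. So $\|\widetilde\beta-\beta\|\le4At$. \qed

\subsection{Proof of Proposition \ref{dpd}}

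Put $\varrho_\sigma(z)=-\exp\{-\alpha z^2/(2\sigma^2)\}$ and $\psi_\sigma(z)=-z\varrho_\sigma(z)$. The averages below have summands that are uniformly Lipschitz in $Z_j$ and in the parameters, which range over compact sets. By \eqref{poinc} and a finite net, they differ from their means by $o_P(1)$, uniformly in the parameters.

A Gaussian integral shows that $E\varrho_\sigma(Z_1-d)-E\varrho_\sigma(Z_1)\ge cd^2$ for bounded $d$ and $\sigma\in[\sigma_1,\sigma_2]$. The estimator $\widehat\beta_\alpha$ minimizes $n^{-1}\sum_j\varrho_{\widehat\sigma_\alpha}(y_j-\mu(x_j,\cdot))$. Put $r=\|\widehat\beta_\alpha-\beta\|$. By (R1), the outliers change the difference between the values of this criterion at $\widehat\beta_\alpha$ and at $\beta$ by at most $C\varepsilon r$. The first inequality of Lemma \ref{sep} now gives $cr^2\le C\varepsilon r+o_P(1)$. This proves the upper bound.

For the lower bound, fix $\beta$ in the interior of $\Theta$. Set $y_j=\mu(x_j,\beta)+1$ for $j\le m$, and leave the other responses unchanged. For small $\varepsilon$, the upper bound places $\widehat\beta_\alpha$ in the interior with probability tending to one. The estimating equation for $\beta_1$ is then
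\[
\frac1n\sum_j\psi_{\widehat\sigma_\alpha}\big(y_j-\mu(x_j,\widehat\beta_\alpha)\big)\frac{x_j}{\widehat\beta_{2\alpha}+x_j}=0 .
\]
Since $|\psi_\sigma'|\le1$, replacing $\widehat\beta_\alpha$ by $\beta$ inside $\psi$ changes the left side by at most $Ar$. After this replacement, the clean terms contribute $o_P(1)$, because $\psi_\sigma$ is odd. The outliers contribute at least $cm/n$. Hence $Ar\ge c\varepsilon-o_P(1)$. \qed

\end{document}
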